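\documentclass[a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\floatname{algorithm}{Procedure}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\DM}{DM}
\DeclareMathOperator{\LM}{LM}
\newcommand\K{\mathbb{K}}
\newcommand\Span[1]{\langle #1\rangle}
\newcommand\RX{R\Span{X}}
\newcommand\KX{\K\Span{X}}
\newcommand\I{\mathcal{I}}
\newcommand\J{\mathcal{J}}
\newcommand\G{\mathcal{G}}
\newcommand\M{\mathcal{M}}
\newcommand\rew{\overset{*}{\to}}
\newcommand\op{\mathord{\triangleleft}}
\newcommand\cl{\mathord{\triangleright}}

\title{Complete rewriting for proving operator identities\\ over finite labelled quivers}
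\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chenavier, Hofstadler, Raab, and Regensburger showed that rewriting a noncommutative polynomial to zero proves an operator identity, provided that the polynomial and the divisor monomials are compatible with a labelled quiver describing domains and codomains. For all finite quivers, with arbitrary repetitions of labels, we replace this sufficient criterion by necessary and sufficient ones that put no condition on divisor monomials. Over any commutative ring, we adjoin quadratically many indeterminates and binomials, after which exactly the valid identities rewrite to zero. Over a field, for finitely many assumptions and any monomial order, we give a completion procedure that proves every valid identity by reductions in the original alphabet, guarded by sets of vertices. It need not terminate, and it uses an auxiliary Gr\"obner basis of exponential size, which we show to be unavoidable for constructions of this type. We also give a fixed quiver for which validity is undecidable although all assumptions have the form $x-1$.
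\end{abstract}

\section{Introduction}

An identity between linear operators can be written as a noncommutative polynomial $f$ whose indeterminates stand for basic operators. To derive it from a set $F$ of assumed identities, one would like to rewrite $f$ to zero by $F$. However, polynomial arithmetic forms sums and products that do not exist for operators between different spaces.

Raab, Regensburger, and Hossein Poor~\cite{RRH} keep track of these spaces by a quiver $Q$ whose edges are labelled by indeterminates. Several edges may carry the same label, as when differentiation acts on several function spaces. The operators are then required to be \emph{consistent}: paths with the same source, target, and label give the same map. We call $f$ \emph{valid} if it vanishes for all consistent families of operators satisfying $F$. The main theorem of Chenavier, Hofstadler, Raab, and Regensburger~\cite[Thm.~3]{CHRR} concerns rewriting in which every divisor monomial has exactly the same possible sources and targets as its polynomial. Under this hypothesis, a polynomial that is compatible with $Q$ and rewrites to zero is a so-called $Q$-consequence of $F$, and hence valid. Their completion procedure maintains the hypothesis by discarding some $S$-polynomials.

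In this paper, we remove the hypothesis and obtain criteria that are also necessary, for every finite labelled quiver. Section~\ref{sec:valid} shows what has to be overcome. A valid identity need not be a $Q$-consequence, and consistency cannot always be expressed by finitely many identities between the given operators. Moreover, no decidable test can select the valid identities among those that reduce to zero (Theorem~\ref{thm:undecidable}). We therefore build the quiver into the rewriting system.

Our main results are Theorems~\ref{thm:square} and~\ref{thm:complete}. In Section~\ref{sec:expansions}, over any commutative ring, we enlarge $Q$ by pairs of vertices and add quadratically many binomials of degree at most two. Then every valid identity has a proof by compatible rewriting, and the degree of a proof grows by at most one. In Section~\ref{sec:guarded}, over a field and for finite $F$, we use sets of vertices instead. This gives a completion procedure that works for any monomial order and eventually proves every valid identity. It terminates whenever $F$ can be completed in the manner of~\cite{CHRR} to a finite set without constants that resolves all compatible ambiguities (Theorem~\ref{thm:termination}). The auxiliary binomials now form a Gr\"obner basis, and Theorem~\ref{thm:lower} shows that this forces exponential size for some quivers.

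The use of Gr\"obner bases for operator identities goes back to Helton, Stankus, and Wavrik, see~\cite{HSW}. The closest work after~\cite{CHRR} that we know of is by Hofstadler, Raab, and Regensburger~\cite{HRR}. They characterize universal truth of first-order operator statements by ideal membership, where each symbol has one source and one target. If distinct paths with the same ends always have distinct labels, then consistency is vacuous. One can then give each edge its own name and use~\cite{RRH,HRR}, or Gr\"obner bases in path algebras~\cite{FFG}. Our contribution concerns all other quivers, for which consistency is in general not a first-order statement.

Both of our constructions borrow from automata theory. Pairs of states are used in~\cite{BCPS} to test whether a transducer is functional, and sets of states form the subset construction of~\cite{RS}. Viewing a set of spaces as a new space, with a projection to each member, is the idea behind the semantics of intersection types in~\cite{Reynolds}. Our lower bound uses the rank method for unambiguous automata~\cite{Schmidt,Leung}.

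The following example will accompany us through the paper.

\begin{example}\label{ex:euler}
Consider the spaces $W_1=R((\xi))$ and $W_2=R((\xi^{-1}))$ of formal Laurent series. Let $I$ denote the inclusion of the Laurent polynomials into either space, and $J$ the inclusion of either space into the module of all two-sided formal series. Multiplication $C$ by $1-\xi$ acts on both spaces. Its inverse $Y_1$ on $W_1$ multiplies by $\sum_{k\ge0}\xi^k$, and its inverse $Y_2$ on $W_2$ multiplies by $-\sum_{k<0}\xi^k$. The operator $JC^nI$ is the same through $W_1$ as through $W_2$. Together with $Y_1C=\id$ and $CY_2=\id$, this gives
\begin{equation}\label{eq:euler}
JY_1C^nI=JC^nY_2I\qquad\text{for all }n\ge1.
\end{equation}
The formal computation $Y_1=Y_1CY_2=Y_2$ suggests that~\eqref{eq:euler} also holds for $n=0$. Applied to $1$, this would be Euler's formula $\sum_{k\in\mathbb Z}\xi^k=0$, which is false for formal series.
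\end{example}

\section{Preliminaries}\label{sec:prelim}

This section collects the notions we need from~\cite{RRH,CHRR}. Throughout, $R$ is a commutative ring with $1\ne0$, $\Span X$ is the free monoid on a set $X$, and $\RX$ is the free algebra. The set of monomials occurring in $f$ is $\supp(f)$, and $(F)$ is the two-sided ideal generated by $F$.

We fix a finite quiver $Q$ with vertices $V$, edges $E$, source and target maps $s,t$, and a labelling $l:E\to X$. Paths $e_n\cdots e_1$ are traversed from right to left and have label $l(e_n)\cdots l(e_1)$. Empty paths have label $1$. Paths are \emph{parallel} if they have the same source and the same target. The \emph{signatures} of a monomial $m$ and of a polynomial $f$ form the sets
\begin{gather*}
\sigma(m)=\{(u,v)\mid\text{some path from $u$ to $v$ has label }m\},\\
\sigma(f)=\bigcap_{m\in\supp(f)}\sigma(m),
\end{gather*}
and $f$ is \emph{compatible} if $\sigma(f)\neq\emptyset$. Replacing a subpath shows that, for monomials,
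\begin{equation}\label{eq:monotone}
\sigma(m)\subseteq\sigma(m')\quad\Longrightarrow\quad\sigma(amb)\subseteq\sigma(am'b).
\end{equation}

A \emph{representation} of $Q$ consists of $R$-modules $\M_v$ and linear maps $\varphi(e):\M_{s(e)}\to\M_{t(e)}$. It is \emph{consistent} if parallel paths with equal labels induce equal maps. In that case, $f$ has a \emph{realization} $\varphi_{u,v}(f):\M_u\to\M_v$ for each $(u,v)\in\sigma(f)$. It is obtained by replacing each monomial by the map of a path from $u$ to $v$ with that label.

\begin{definition}
A \emph{model} of $F\subseteq\RX$ is a consistent representation in which all realizations of elements of $F$ vanish. Given $F$, a polynomial $f$ is \emph{valid at} $(u,v)\in\sigma(f)$ if $\varphi_{u,v}(f)=0$ in every model of $F$.
\end{definition}

For a polynomial $g$ and $S\subseteq V$, put
\[
g\cdot S=\{v\mid (u,v)\in\sigma(g)\text{ for some }u\in S\}.
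\]
We identify a vertex $v$ with $\{v\}$. For monomials, $(ab)\cdot S=a\cdot(b\cdot S)$. For nonempty $S,T\subseteq V$, let $\RX_{S,T}$ be the span of the monomials $m$ with $T\subseteq m\cdot S$. It contains the submodule
\[
\I_{S,T}=\I_{S,T}(F)=\operatorname{span}_R\{agb\mid a,b\in\Span X,\ g\in F,\ T\subseteq a\cdot(g\cdot(b\cdot S))\}.
\]
For monomials $a,b$, the definition gives
\begin{equation}\label{eq:ideal}
a\,\I_{S,T}\,b\subseteq\I_{S',T'}\qquad\text{if }S\subseteq b\cdot S'\text{ and }T'\subseteq a\cdot T.
\end{equation}
The products $agb$ in the definition of $\I_{u,v}$ are called \emph{admissible at} $(u,v)$. A compatible $f$ is a \emph{$Q$-consequence} of $F$ if it is a linear combination of products each of which is admissible at all signatures of $f$. This is~\cite[Def.~2]{CHRR}, with cofactors expanded into monomials.

Given sets $\DM(g)\subseteq\supp(g)$ of \emph{divisor monomials} for $g\in F$, a rewriting step is $f\to_{F,\DM}f+\lambda agb$, where $\lambda\in R$ and $amb\in\supp(f)$ for some $m\in\DM(g)$. The choice $\DM$ is \emph{compatible} if $\sigma(m)=\sigma(g)$ for all $g\in F$ and $m\in\DM(g)$. In these terms, \cite[Thm.~3]{CHRR} says: if $\DM$ and $f$ are compatible and $f\rew_{F,\DM}0$, then $f$ is a $Q$-consequence of $F$. For a monomial order, a compatible $g\ne0$ is \emph{$Q$-order compatible} if its leading monomial satisfies $\sigma(\LM(g))=\sigma(g)$.

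\begin{example}\label{ex:quiver}
Example~\ref{ex:euler} leads to the following quiver, which has two loops at each $w_k$.
\begin{center}
\begin{tikzcd}[row sep=small,column sep=large]
 & w_1\ar[dr,"j"]\ar[loop above,"{c,\ y_1}"] & \\
u\ar[ur,"i"]\ar[dr,"i"'] & & v\\
 & w_2\ar[ur,"j"']\ar[loop below,"{c,\ y_2}"] &
\end{tikzcd}
\end{center}
The assumptions and claims are
\[
F=\{y_1c-1,\ cy_2-1\},\qquad f_n=jy_1c^ni-jc^ny_2i.
\]
Consistency means that, for each $k\ge0$, the two paths labelled $jc^ki$ give the same map. All $f_n$ lie in $(F)$ and have the single signature $(u,v)$. They are valid exactly for $n\geq1$.
\end{example}

\section{Valid identities and $Q$-consequences}\label{sec:valid}

In this section, we describe validity algebraically and exhibit three obstacles to a complete rewriting method. The description is the usual argument with a free model.

\begin{proposition}\label{prop:valid}
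A polynomial $f\in\RX_{u,v}$ is valid at $(u,v)$ if and only if $f\in\I_{u,v}$.
\end{proposition}

\begin{proof}
The realization at $(u,v)$ of an admissible product $agb$ factors through a realization of $g$, so it vanishes in every model.

Conversely, put $\M_w=\RX_{u,w}/\I_{u,w}$, and let each edge act by left multiplication with its label. This is well defined by~\eqref{eq:ideal}. It is consistent, since a path acts through its label. If $g\in F$, $(w,w')\in\sigma(g)$, and $b\in\RX_{u,w}$ is a monomial, then $gb\in\I_{u,w'}$. Hence we have a model of $F$. In it, $\varphi_{u,v}(f)$ sends the class of $1$ to the class of $f$.
\end{proof}

The first obstacle is that different signatures of one polynomial may need different proofs.

\begin{example}\label{ex:idempotent}
In the running example, let $F'=F\cup\{c^2-c\}$. The two representations
\[
c-1=y_1(c^2-c)-(y_1c-1)(c-1)=(c^2-c)y_2-(c-1)(cy_2-1)
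\]
show that $c-1$ is valid at both of its signatures $(w_1,w_1)$ and $(w_2,w_2)$. A product that is admissible at both is a multiple of $c^2-c$ in $R[c]$. So $c-1$ is not a $Q$-consequence of $F'$.

The polynomial $jci-ji$ is valid and has only one signature, so it is a $Q$-consequence. Over a field, the elements of $F'$ are $Q$-order compatible for every order, so \cite[Procedure~1]{CHRR} applies. It only produces $Q$-order compatible $Q$-consequences in the letters $c,y_1,y_2$. To reduce $jci-ji$, one of them would need leading monomial $1$ or $c$. The first is impossible since $\I_{u,u}=0$, and the second by the previous paragraph. Thus that procedure also misses some $Q$-consequences.
\end{example}

One could try to give each edge its own name and to add the missing information as further assumptions. The second obstacle is that finitely many such assumptions do not suffice.

\begin{proposition}\label{prop:infinite}
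Let $Q$, $F$, and $f_n$ be as in Example~\ref{ex:quiver}. For any finitely many linear combinations of parallel paths that vanish in all models of $F$, there is a representation of $Q$ in which they and $F$ vanish, but some $f_n$ with $n\ge1$ does not.
\end{proposition}

\begin{proof}
At the relevant signatures, each monomial of $F$ and $f_n$ labels a unique path, so the statement makes sense without consistency. Let $h$ be one of the given combinations. By Proposition~\ref{prop:valid}, its label is a linear combination of admissible products. Choose paths for the factors of these products and subtract the result from $h$. What remains has label zero, so it is a combination of differences of parallel paths with equal labels. Hence there is an $N$ such that all given combinations vanish as soon as $F$ vanishes and the two paths labelled $jc^ki$ agree for $k<N$.

Take $\M_u=\M_v=R$ and $\M_{w_2}=0$, and let $\M_{w_1}$ be free on $\beta_0,\dots,\beta_N$. At $w_1$, let $c$ be the cyclic shift $\beta_k\mapsto\beta_{k+1}$ and $y_1$ its inverse. Let $i$ send $1$ to $\beta_0$, and let $j$ take the coefficient of $\beta_N$. Then $F$ vanishes, and both paths labelled $jc^ki$ give zero for $k<N$. But $f_{N+1}$ gives $\id_R$.
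\end{proof}

With $R=\mathbb Z$, the same representations show that no first-order sentence about the edge operators is equivalent to consistency: by compactness, it would follow from finitely many of the consistency conditions.

The third obstacle is that a Gr\"obner basis of $(F)$ may be of no help, even if it has no $S$-polynomials at all. Insertions and deletions of single letters under context conditions are known to simulate arbitrary computations, see e.g.~\cite{IV}. We let the quiver supply such conditions.

\begin{theorem}\label{thm:undecidable}
There are a finite labelled quiver $Q$ and a finite set $F$ of compatible polynomials of the form $x-1$, with $x\in X$, for which the following problem is undecidable. Given a difference $f$ of two monomials that has exactly one signature and reduces to zero by the rules $x\to1$, decide whether $f$ is valid, or equivalently, whether it is a $Q$-consequence of $F$.
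\end{theorem}

\begin{proof}
Let $M$ be a monoid with undecidable word problem, given by a finite alphabet $\Sigma$ and finitely many relations $\alpha_k=\beta_k$, see~\cite{Post}. We include the relation $1=1$. Let $X$ consist of $\Sigma$, two brackets $\op_k,\cl_k$ for each $k$, and a letter $\#$. Put $F=\{x-1\mid x\ne\#\}$ and $W=\Span\Sigma$. For all $k$, $w\in\{\alpha_k,\beta_k\}$, and $x\in\Sigma$, consider the triples
\[
(W,\ \op_k,\ wW),\qquad(W\op_kw,\ \cl_k,\ W),\qquad(W\op_kW,\ x,\ W\cl_kW).
\]
Each has the form $(A,x,B)$ with a letter $x$ and regular languages $A,B$.

Every nonempty regular language of nonempty words is the set of labels of the paths between two vertices of a finite quiver without loops. Indeed, take an automaton reading from right to left, and let it also count the length modulo two. Add a new initial vertex without incoming edges and a new final vertex without outgoing edges, and delete everything that is on no path between them.

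To build $Q$, start with vertices $u,v$. For each triple $(A,x,B)$, add a vertex $o$ with a loop labelled $x$. Join $u$ to $o$ by such a quiver for $B\#$, and $o$ to $v$ by one for $\#A$, using new inner vertices each time. Every edge labelled $\#$ starts in $u$ or ends in $v$. Together with the relation $1=1$, this gives $\sigma(\#w\#)=\{(u,v)\}$ for all $w\in W$.

The signatures of $x-1$ are the pairs $(o,o)$ where $o$ has a loop labelled $x$. Hence the elements of $F$ are compatible, and $\I_{u,v}$ is spanned by
\[
\#ax^{n+1}b\#-\#ax^nb\#\qquad(a\in A,\ b\in B,\ n\ge0),
\]
where $(A,x,B)$ runs through the triples. Let $\sim$ be the equivalence relation generated by the corresponding moves $ax^{n+1}b\sim ax^nb$. For distinct $w,w'\in W$, the polynomial $f=\#w\#-\#w'\#$ reduces to zero. By Proposition~\ref{prop:valid}, it is valid if and only if $w\sim w'$. It remains to show that $w\sim w'$ means equality in $M$.

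For $\gamma,\gamma'\in W$ and both $w\in\{\alpha_k,\beta_k\}$, we have
\[
\gamma w\gamma'\sim\gamma\op_kw\gamma'\sim\gamma\op_kw\cl_k\gamma'\sim\gamma\op_k\cl_k\gamma'.
\]
So words that are equal in $M$ are equivalent. Conversely, we assign a value in $M$ to each word occurring in a move. If it has no closing bracket, we delete its opening brackets. Otherwise, it has the form $\gamma\op_k\delta\cl_k^n\gamma'$ with $\gamma,\delta,\gamma'\in W$ and $n\ge1$, and we assign $\gamma\alpha_k\gamma'$. All three kinds of moves preserve this value, the second because $\alpha_k=\beta_k$ in $M$.
\end{proof}

\section{Expansions and compatible rewriting}\label{sec:expansions}

In this section, we show that finitely many assumptions do express consistency once new vertices are allowed. This turns compatible rewriting into a complete method.

Let $P$ be a quiver with edge set $Y$. We regard its nonempty paths as monomials in $R\Span Y$, and call a polynomial \emph{uniform} if it is a linear combination of parallel nonempty paths. The next lemma is the familiar case of unique labels, cf.~\cite{RRH}.

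\begin{lemma}\label{lem:project}
Let $h=\sum_k\lambda_kA_kg_kB_k$ with uniform $g_k$ and monomials $A_k,B_k\in\Span Y$. If $h$ is a combination of paths from $\alpha$ to $\beta$, then the equation remains true after deleting all summands that are not combinations of such paths.
\end{lemma}

\begin{proof}
Either all or none of the monomials of $A_kg_kB_k$ are paths from $\alpha$ to $\beta$. Project onto the span of these paths.
\end{proof}

\begin{definition}\label{def:expansion}
An \emph{expansion} of $Q$ consists of a quiver $P$ whose vertex set contains $V$, a map $\theta:Y\to X\cup\{1\}$ on its edges, and a set $H\subseteq R\Span Y$ of differences of parallel nonempty paths. Extending $\theta$ to a homomorphism $R\Span Y\to\RX$, we require $\theta(h)=0$ for $h\in H$ and, for all $u,v\in V$:
\begin{enumerate}
\item[(E1)] the images of the nonempty paths of $P$ from $u$ to $v$ are exactly the monomials $m$ with $(u,v)\in\sigma(m)$;
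\item[(E2)] any two such paths with the same image are congruent modulo $(H)$.
\end{enumerate}
\end{definition}

For each monomial $m$ and $(u,v)\in\sigma(m)$, choose a path $\widehat m_{u,v}$ as in (E1). By linearity, this defines the \emph{lift} $\widehat f_{u,v}$ of every $f\in\RX_{u,v}$. Put
\[
\widehat F=H\cup\{\widehat g_{u,v}\mid g\in F,\ (u,v)\in\sigma(g)\}.
\]

\begin{lemma}\label{lem:expansion}
For every expansion and $f\in\RX_{u,v}$, we have $f\in\I_{u,v}$ if and only if $\widehat f_{u,v}\in(\widehat F)$.
\end{lemma}

\begin{proof}
Write $f\in\I_{u,v}$ as a combination of admissible products $agb$. Replace each by $\widehat a_{v',v}\,\widehat g_{u',v'}\,\widehat b_{u,u'}$ for suitable vertices $u',v'$. This gives an element of $(\widehat F)$ that is a combination of paths from $u$ to $v$ and has image $f$. By (E2), it is congruent to $\widehat f_{u,v}$.

Conversely, apply Lemma~\ref{lem:project} to a representation of $\widehat f_{u,v}$ in terms of $\widehat F$, and then apply $\theta$. The summands involving $H$ vanish. In any other nonzero summand $A\,\widehat g_{u',v'}B$, the monomials $B$ and $A$ are possibly empty paths from $u$ to $u'$ and from $v'$ to $v$. By (E1), $\theta(A)\,g\,\theta(B)$ is admissible at $(u,v)$.
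\end{proof}

We now construct a small expansion. Call $(e,e')$ a \emph{twin pair} if $e\ne e'$ and these edges occur at the same position in two parallel paths with equal labels. The number $\tau$ of twin pairs is at most $|E|^2$, and they are found by a graph search on $V\times V$.

\begin{definition}\label{def:square}
The \emph{square expansion} has vertex set $V\times V$, where $v$ is identified with $(v,v)$. Its edges are:
\begin{itemize}
\item the edges $e\in E$, with $\theta(e)=l(e)$, and a loop $1_v$ for each $v\in V$, with $\theta(1_v)=1$;
\item for each twin pair, an edge $z_{e,e'}$ from $(s(e),s(e'))$ to $(t(e),t(e'))$, with $\theta(z_{e,e'})=l(e)$;
\item for each end $\omega=(w,w')$ of such an edge with $w\ne w'$, edges $p_\omega$ from $\omega$ to $w$ and $q_\omega$ from $\omega$ to $w'$, both with image $1$.
\end{itemize}
For $v\in V$, let $p_v$ and $q_v$ denote the empty word. The set $H$ consists of
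\begin{gather}
1_v1_v-1_v,\qquad 1_{t(e)}e-e,\qquad e1_{s(e)}-e,\label{eq:units}\\
p_{t(z)}z-e\,p_{s(z)},\qquad q_{t(z)}z-e'q_{s(z)}\label{eq:twins}
\end{gather}
for all $v\in V$, $e\in E$, and $z=z_{e,e'}$. We lift nonempty monomials to paths of $Q$, and $1$ to $1_v$.
\end{definition}

There are at most $|V|+|E|+5\tau$ indeterminates and at most $|V|+2|E|+2\tau$ binomials, all of degree at most two. Each element of $F$ has at most $|V|^2$ lifts.

\begin{lemma}\label{lem:square}
Definition~\ref{def:square} gives an expansion. Two parallel paths of $Q$ with the same label of length $n$ can be transformed into each other by at most $2n$ applications of~\eqref{eq:twins}, through paths of length at most $n+1$.
\end{lemma}

\begin{proof}
By induction on the length, if a path from $u\in V$ to $(w,w')$ has image $m$, then $(u,w)$ and $(u,w')$ lie in $\sigma(m)$. Together with the chosen lifts, this gives (E1).

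Let $z_n\cdots z_1$ be a path from a vertex of $V$ to $\omega$, where $z_k=z_{e_k,e_k'}$. Moving $p$ or $q$ to the right by $n$ applications of~\eqref{eq:twins} yields
\begin{equation}\label{eq:slide}
p_\omega z_n\cdots z_1\equiv e_n\cdots e_1,\qquad q_\omega z_n\cdots z_1\equiv e_n'\cdots e_1'.
\end{equation}
If $\omega\in V$, the two left-hand sides coincide. Now take two parallel paths of $Q$ with the same label, and cut them at the positions where they use the same edge. Corresponding remaining segments are parallel and consist of twin pairs. Applying~\eqref{eq:slide} to each of them proves the second claim.

A path of the square expansion between vertices of $V$ is a product of edges $e$ and $1_v$ and of paths $p_\omega z_n\cdots z_1$ and $q_\omega z_n\cdots z_1$ as in~\eqref{eq:slide}. By~\eqref{eq:slide} and~\eqref{eq:units}, a nonempty such path is congruent to a parallel path of $Q$ or to some $1_v$, with the same image. So (E2) follows from the second claim.
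\end{proof}

Label each edge of the square expansion by itself. Since all elements of $\widehat F$ are uniform, the choice $\DM=\supp$ is compatible with this labelled quiver, whatever $F$ is.

\begin{theorem}\label{thm:square}
Let $Q$ be a finite labelled quiver, let $F\subseteq\RX$ be arbitrary, and let $f\in\RX$ and $(u,v)\in\sigma(f)$. For the square expansion, we have
\[
f\text{ is valid at }(u,v)\iff\widehat f_{u,v}\in(\widehat F)\iff\widehat f_{u,v}\rew_{\widehat F,\supp}0.
\]
Moreover, suppose that $f$ is a linear combination of $k$ products admissible at $(u,v)$, each with at most $n$ monomials and of degree at most $d$. Then $\widehat f_{u,v}$ is a linear combination of at most $k+kn(2d+1)$ products $AhB$ of degree at most $d+1$, with $h\in\widehat F$ and monomials $A,B$.
\end{theorem}

\begin{proof}
The first equivalence follows from Proposition~\ref{prop:valid} and Lemmas~\ref{lem:expansion} and~\ref{lem:square}. The second is~\cite[Lemma~4]{RRH}, which states that ideal membership is the same as rewriting to zero when all monomials are divisor monomials.

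For the bound, let $agb$ be one of the $k$ products. Choose $(u',v')\in\sigma(g)$ and possibly empty paths $B$ and $A$ of $Q$, from $u$ to $u'$ and from $v'$ to $v$, with labels $b$ and $a$. For $m\in\supp(g)$, the path $A\,\widehat m_{u',v'}B$ is transformed into the lift of $amb$ by at most one application of~\eqref{eq:units} and, by Lemma~\ref{lem:square}, at most $2d$ applications of~\eqref{eq:twins}. All paths involved have length at most $d+1$. So the lift of $agb$ is $A\,\widehat g_{u',v'}B$ plus at most $n(2d+1)$ multiples of elements of $H$. Now use that lifting is linear.
\end{proof}

We also obtain an exact criterion for the conclusion of~\cite[Thm.~3]{CHRR}. Let $Q^k$ be the labelled quiver with vertex set $V^k$ whose edges with label $x$ are the $k$-tuples of edges of $Q$ with label $x$.

\begin{corollary}\label{cor:consequence}
Let $\sigma(f)=\{(u_1,v_1),\dots,(u_k,v_k)\}$ with $k\geq1$, and put $\mathbf u=(u_1,\dots,u_k)$ and $\mathbf v=(v_1,\dots,v_k)$. For the square expansion of $Q^k$, we have
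\[
f\text{ is a $Q$-consequence of }F\iff\widehat f_{\mathbf u,\mathbf v}\rew_{\widehat F,\supp}0.
\]
\end{corollary}

\begin{proof}
A pair of tuples is a signature of a polynomial in $Q^k$ if and only if each component pair is a signature in $Q$. So a product is admissible at $(\mathbf u,\mathbf v)$ if and only if it is admissible at all signatures of $f$. Apply Proposition~\ref{prop:valid} and Theorem~\ref{thm:square} to $Q^k$.
\end{proof}

\begin{example}
In the running example, write $i_k,c_k,j_k$ for the edges at $w_k$ labelled $i,c,j$. Up to order, there is one twin pair for each of these labels. At the vertex $(w_1,w_2)$, the binomials~\eqref{eq:twins} are
\[
pz_i-i_1,\quad qz_i-i_2,\quad pz_c-c_1p,\quad qz_c-c_2q,\quad z_j-j_1p,\quad z_j-j_2q.
\]
They give $j_1c_1^ni_1\equiv z_jz_c^nz_i\equiv j_2c_2^ni_2$ for all $n$, and with $F$ they prove all $f_n$ with $n\ge1$. In Example~\ref{ex:euler}, the new vertex can be represented by $W_1\cap W_2$, with $p$ and $q$ the two inclusions.
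\end{example}

\section{Guarded reductions and Gr\"obner bases}\label{sec:guarded}

In this section, we return to reduction in the original alphabet. We use a larger expansion whose binomials already form a Gr\"obner basis. Its irreducible uniform polynomials are just polynomials in $X$ with two sets of vertices attached.

From now on, $R$ is a field $\K$, the set $F$ is finite, and a monomial order on $\Span X$ is fixed. Standard polynomial reduction by $G$ is written $\to_G$. An \emph{ambiguity} of monic polynomials $g,g'$ is an overlap or inclusion $a\LM(g)b=a'\LM(g')b'$ of their leading monomials. This monomial is its \emph{source}, and $agb-a'g'b'$ is its \emph{$S$-polynomial}. Other polynomials are first made monic. We use two standard facts~\cite{Bergman,Mora}. A set is a Gr\"obner basis if and only if all its $S$-polynomials reduce to zero. The Buchberger procedure, if it treats every ambiguity eventually, enumerates a Gr\"obner basis of a finitely generated ideal, and it stops if the ideal has a finite one.

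\begin{definition}
A \emph{guarded polynomial} is a triple $(T,g,S)$ with nonempty $S,T\subseteq V$ and $0\ne g\in\KX_{S,T}$. A \emph{guarded reduction step at $(u,v)$} by this triple is a standard reduction step $f\to f-\lambda agb$ such that
\[
S\subseteq b\cdot u\qquad\text{and}\qquad v\in a\cdot T.
\]
We put $\G_F=\{(g\cdot S,g,S)\mid 0\neq g\in F,\ S\subseteq V,\ g\cdot S\ne\emptyset\}$.
\end{definition}

\begin{remark}\label{rem:contains}
Let $g\in F$ be $Q$-order compatible, $f\in\KX_{u,v}$, and $a\LM(g)b\in\supp(f)$. Then $S=b\cdot u$ satisfies $v\in a\cdot(\LM(g)\cdot S)=a\cdot(g\cdot S)$. So every standard reduction step of $f$ by $g$ is a guarded step by $\G_F$. Thus the reductions of~\cite[Sec.~6]{CHRR} are the case where the guards hold automatically.
\end{remark}

The \emph{subset expansion} has the nonempty subsets of $V$ as vertices. Its edge set $Y$ consists of an edge $x_S$ from $S$ to $x\cdot S$, whenever $x\in X$ and $x\cdot S\neq\emptyset$, and an edge $r_{T,S}$ from $S$ to $T$, whenever $T\subseteq S$. We put $\theta(x_S)=x$ and $\theta(r_{T,S})=1$. By induction,
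\begin{equation}\label{eq:reach}
T\subseteq\theta(A)\cdot S\qquad\text{for every path $A$ from $S$ to $T$.}
\end{equation}
If $m\cdot S\ne\emptyset$, there is a unique path $m_S$ from $S$ that has image $m$ and contains no edge $r$. For $\emptyset\ne T\subseteq m\cdot S$, define the nonempty path
\[
[T|m|S]=\begin{cases}m_S&\text{if $m\ne1$ and $T=m\cdot S$,}\\ r_{T,m\cdot S}\,m_S&\text{otherwise.}\end{cases}
\]
Extend this linearly to $[T|h|S]$ for $h\in\KX_{S,T}$. Let $H$ consist of all binomials
\begin{equation}\label{eq:subset}
r_{U,T}\,r_{T,S}-r_{U,S},\qquad x_T\,r_{T,S}-[x\cdot T|x|S],\qquad r_{x\cdot S,x\cdot S}\,x_S-x_S.
\end{equation}

We order $\Span Y$ as follows. First, compare the images in $\Span X$. If they are equal and have length $n$, compare the vectors $(k_0,\dots,k_n)$ lexicographically, where $k_\nu$ counts the letters $r$ that have exactly $\nu$ letters of the form $x_S$ to their right. If these agree too, the words have equal length, and we compare them lexicographically. This is a well-order. Multiplying two words with equal images by the same factors only pads the difference of their vectors with zeros. So it is a monomial order. The first term of each binomial in~\eqref{eq:subset} is the leading one, and $\LM([T|h|S])=[T|\LM(h)|S]$.

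For a set $\G$ of guarded polynomials, put $\G^+=H\cup\{[T|g|S]\mid(T,g,S)\in\G\}$. We abbreviate $\G_F^+$ to $F^+$.

\begin{lemma}\label{lem:subset}
\begin{enumerate}
\item The $H$-irreducible nonempty paths from $S$ to $T$ are the $[T|m|S]$. The subset expansion is an expansion, and $H$ is a Gr\"obner basis.
\item For $h\in\KX_{S,T}$, we have $[T|h|S]\in(F^+)$ if and only if $h\in\I_{S,T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A path is irreducible if and only if an edge $r$ occurs at most as its leftmost letter, and is a loop only if it is the whole path. These are the paths $[T|m|S]$. Reduction by $H$ preserves source, target, and image. So every combination of nonempty paths from $S$ to $T$ with image $h$ reduces to $[T|h|S]$. With~\eqref{eq:reach}, this gives (E1) and (E2). The source of an ambiguity is a path, so each $S$-polynomial is uniform with image zero. Hence it reduces to zero.

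For the second part, let $g\in F$ and $T\subseteq a\cdot(g\cdot(b\cdot S))$. Put $S'=b\cdot S$ and $T'=g\cdot S'$. Then $[T|agb|S]$ is congruent modulo $(H)$ to $[T|a|T']\,[T'|g|S']\,[S'|b|S]$, which lies in $(F^+)$. Conversely, apply Lemma~\ref{lem:project} and then $\theta$ to a representation of $[T|h|S]$ in terms of $F^+$. By~\eqref{eq:reach} and~\eqref{eq:ideal}, the image of each remaining summand lies in $\I_{S,T}$.
\end{proof}

For uniform polynomials, the source of every ambiguity is a path, say from $S$ to $T$. The $S$-polynomial and all its reducts are combinations of nonempty paths from $S$ to $T$. By Lemma~\ref{lem:subset}, a reduct that is irreducible by $H$ has the form $[T|h|S]$. So the Buchberger procedure for $F^+$ takes the form of Procedure~\ref{proc:guarded}. Its output is the set of all triples produced, whether or not it stops.

\begin{algorithm}
\caption{Guarded completion}\label{proc:guarded}
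\begin{algorithmic}[1]
\REQUIRE a finite set $F\subseteq\KX$, a finite labelled quiver $Q$, a monomial order
\ENSURE a possibly infinite set $\G$ of guarded polynomials
\STATE $\G:=\G_F$; $L:=$ list of the ambiguities of $\G^+$
\WHILE{$L$ is not empty}
\STATE remove the first ambiguity from $L$
\STATE reduce its $S$-polynomial by $\G^+$ to an irreducible polynomial $[T|h|S]$
\IF{$h\ne0$}
\STATE add $(T,h,S)$ to $\G$ and append the new ambiguities of $\G^+$ to $L$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:complete}
Let $Q$ be a finite labelled quiver, let $F\subseteq\KX$ be finite, and let $\G$ be the output of Procedure~\ref{proc:guarded} for any monomial order. For all $f\in\KX$ and $(u,v)\in\sigma(f)$, the following are equivalent.
\begin{enumerate}
\item $f$ is valid at $(u,v)$.
\item Some guarded reduction of $f$ at $(u,v)$ by $\G$ ends in zero.
\item Every maximal guarded reduction of $f$ at $(u,v)$ by $\G$ ends in zero.
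\end{enumerate}
In particular, every valid identity is proved after finitely many iterations.
\end{theorem}

\begin{proof}
The set $\G^+$ is a Gr\"obner basis of $(F^+)$. By Lemma~\ref{lem:subset}, each $(T,g,S)\in\G$ satisfies $g\in\I_{S,T}$. By~\eqref{eq:ideal}, a guarded step at $(u,v)$ therefore subtracts an element of $\I_{u,v}$. With Proposition~\ref{prop:valid}, this shows that 2 implies 1. Since standard reductions terminate, 3 implies 2.

To see that 1 implies 3, it suffices to show that every nonzero $h\in\I_{u,v}$ admits a guarded step. By Lemma~\ref{lem:subset}, $[v|h|u]$ lies in $(F^+)$, and its leading monomial is irreducible by $H$. Hence
\[
[v|\LM(h)|u]=A\,[T|\LM(g)|S]\,B
\]
for some $(T,g,S)\in\G$ and possibly empty paths $A,B$. With $a=\theta(A)$ and $b=\theta(B)$, we get $\LM(h)=a\LM(g)b$. By~\eqref{eq:reach}, we have $S\subseteq b\cdot u$ and $v\in a\cdot T$.
\end{proof}

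If the field and the order are computable and the procedure stops, then Theorem~\ref{thm:complete} decides validity for all $f$ and all signatures. By Theorem~\ref{thm:undecidable}, this cannot always happen. The next theorem shows that it does happen when the completion of~\cite{CHRR} resolves all compatible ambiguities without producing a constant. In that case, it also gives a converse to~\cite[Cor.~1]{CHRR}.

\begin{theorem}\label{thm:termination}
Let $G\supseteq F$ be a finite set of nonconstant $Q$-order compatible $Q$-consequences of $F$. Assume that every $S$-polynomial of $G$ with compatible source reduces to zero by $G$. Then $G^+$ is a Gr\"obner basis of $(F^+)$, so Procedure~\ref{proc:guarded} terminates. Moreover, for every $f\in\KX$ and $(u,v)\in\sigma(f)$,
\[
f\text{ is valid at }(u,v)\iff f\rew_G0\iff f\text{ is a $Q$-consequence of }F.
\]
\end{theorem}

\begin{proof}
A $Q$-consequence $g$ of $F$ lies in $\I_{S,g\cdot S}(F)$ whenever $g\cdot S\ne\emptyset$. So $(G^+)=(F^+)$ by Lemma~\ref{lem:subset}. We may assume that the elements of $G$ are monic. Let $\J$ be the span of the products $agb$ with $g\in G$ and $a\LM(g)b$ compatible. It contains all $\I_{S,T}(G)$. By~\eqref{eq:monotone}, all monomials occurring in $\J$ are compatible. We claim that the leading monomial of every nonzero $h\in\J$ is divisible by some $\LM(g)$.

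This is the argument of the diamond lemma~\cite{Bergman}, restricted to compatible monomials. Let $\J_{<w}$ be the span of those products above whose leading monomial is smaller than $w$. We show that two products with the same compatible leading monomial $w$ differ by an element of $\J_{<w}$. Suppose first that $w=a\,m\,\gamma\,m'b$ with $m=\LM(g)$ and $m'=\LM(g')$. The difference is
\[
a(g-m)\gamma g'b-ag\gamma(g'-m')b,
\]
which lies in $\J_{<w}$ by~\eqref{eq:monotone}. Otherwise, the difference is zero or, up to sign, $a\,h_0\,b$ for an $S$-polynomial $h_0$ with source $w_0$, where $w=aw_0b$. Then $w_0$ is compatible, so $h_0$ reduces to zero. Every monomial in this reduction is smaller than $w_0$ and, by~\eqref{eq:monotone}, has all signatures of $w_0$. Hence $ah_0b\in\J_{<w}$. Now represent $h$ so that the largest leading monomial $w$ among the products is as small as possible. Then $h\equiv\lambda agb$ modulo $\J_{<w}$ with $a\LM(g)b=w$, and $\lambda\ne0$ by minimality. So $\LM(h)=w$, and the claim follows.

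By Lemma~\ref{lem:subset}, an $S$-polynomial of $G^+$ reduces to an irreducible $[T|h|S]$ with $h\in\I_{S,T}(G)\subseteq\J$. If $h\ne0$, then $\LM(h)=amb$ with $m=\LM(g)\ne1$. For $S'=b\cdot S$, we have $g\cdot S'=m\cdot S'\ne\emptyset$. So the leading monomial of $[g\cdot S'|g|S']$ is $m_{S'}$. It divides $[T|amb|S]$, a contradiction. Thus $G^+$ is a Gr\"obner basis.

Finally, if $f$ is valid at $(u,v)$, then $f\in\J$. Repeatedly cancelling the leading monomial stays in $\J$, so $f\rew_G0$ by the claim. A compatible polynomial that reduces to zero by $Q$-order compatible $Q$-consequences is a $Q$-consequence~\cite[Cor.~1]{CHRR}, and $Q$-consequences are valid by Proposition~\ref{prop:valid}.
\end{proof}

\begin{example}
The only ambiguity of the set $F$ in Example~\ref{ex:quiver} has source $y_1cy_2$, which is not compatible. So Theorem~\ref{thm:termination} applies with $G=F$. Since $f_0$ is irreducible, it is not valid, which we now see without constructing any series.

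For the set $F'$ in Example~\ref{ex:idempotent}, the ambiguities with sources $(y_1cc)_{w_1}$ and $(ccy_2)_{w_2}$ yield, up to sign, the guarded polynomials $(w_1,c-1,w_1)$ and $(w_2,c-1,w_2)$. They reduce $c-1$ to zero at both of its signatures, and $jci-ji$ to zero at $(u,v)$.
\end{example}

For a fixed alphabet, the subset expansion has size $2^{O(|V|)}$. We finally show that no expansion whose binomials form a Gr\"obner basis can avoid exponential size in general. The proof views irreducible words as paths in a graph, as in~\cite{Ufn}, and then applies the rank method of~\cite{Schmidt,Leung}.

\begin{theorem}\label{thm:lower}
For every $n\ge2$, there is a labelled quiver with $n$ vertices, $3n+1$ edges, and three labels that has the following property. If $(P,\theta,H)$ is a finite expansion and $H$ is a Gr\"obner basis for some monomial order, then
\[
(\text{number of vertices of }P)+\sum_{0\ne h\in H}\deg h\ \ge\ 2^n-1.
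\]
\end{theorem}

\begin{proof}
Let $V=\{1,\dots,n\}$. The edges of the first two labels form the permutations $(1\,2\,\cdots\,n)$ and $(1\,2)$. The third label has a loop at every vertex and an edge from $1$ to $2$. Words in the first two labels realize all permutations, and the third label adds the vertex $2$ to any set containing $1$. So every nonempty $S\subseteq V$ equals $b_S\cdot\{1\}$ for a nonempty word $b_S$. The same argument for the reversed edges gives, for every nonempty $T\subseteq V$, a word $a_T$ with $T=\{w\mid(w,1)\in\sigma(a_T)\}$. Then $(1,1)\in\sigma(a_Tb_S)$ if and only if $S\cap T\ne\emptyset$.

Let $D$ be the rational matrix with $D_{T,S}=1$ in this case and $D_{T,S}=0$ otherwise. Since
\[
D_{T,S}=\sum_{\emptyset\ne U\subseteq S\cap T}(-1)^{|U|-1},
\]
we have $D=Z^{\mathsf T}\Delta Z$, where $Z$ is the unitriangular matrix of the inclusion order and $\Delta$ is diagonal with entries $\pm1$. So $D$ has rank $2^n-1$.

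Let $D_{T,S}=1$. By (E1), (E2), and the Gr\"obner basis property, exactly one irreducible path of $P$ from $1$ to $1$ has image $a_Tb_S$. Write it as $AB$, where $B$ is the shortest right factor with image $b_S$. Define the \emph{state} of $(T,S)$ to be the longest nonempty left factor of $B$ that is a proper right factor of a leading monomial of $H$. If there is none, the state is the target of $B$. The number of states is at most the left-hand side of the claimed inequality.

Suppose that $(T,S)$ and $(T',S')$ have the same state, with factorizations $AB$ and $A'B'$. Then $B$ and $B'$ have the same target, so $AB'$ is a path from $1$ to $1$. It is irreducible, because a leading monomial meeting both $A$ and $B'$ would also occur in $AB$. Hence $D_{T,S'}=1$ by (E1), and $(T,S')$ has the same state again. So the pairs with a given state form a product of a set of rows and a set of columns. Thus $D$ is a sum of matrices of rank one, one for each state that occurs.
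\end{proof}

\section{Summary and discussion}

For every finite labelled quiver and every commutative ring of coefficients, Theorem~\ref{thm:square} characterizes the valid identities by compatible rewriting, and Corollary~\ref{cor:consequence} does the same for $Q$-consequences. No condition on divisor monomials remains. For finite $F$, the set $\widehat F$ is finite and can be handed to any implementation of the noncommutative Buchberger procedure. Over a field, Theorem~\ref{thm:complete} gives a complete method in the original alphabet. By Remark~\ref{rem:contains}, it includes the reductions of~\cite{CHRR}.

The rewriting in~\cite[Thm.~3]{CHRR} does not refer to the quiver, whereas our computations do. Theorem~\ref{thm:undecidable} shows that reduction by $F$, followed by a decidable check, cannot be complete. Still, a proof found by either of our methods can be turned into a combination of admissible products in $\RX$, by tracking cofactors and applying $\theta$. Label-preserving morphisms of quivers preserve admissibility. So this one representation proves the identity at the image of $(u,v)$ in every quiver to which $Q$ maps.

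Validity here refers to all modules, so an identity that holds only for matrices is not covered. We have not implemented the constructions. For the subset expansion, it would be useful to know classes of quivers for which polynomially many sets of vertices suffice.

\end{document}
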